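# Failure of the spectral bias prediction for Kernel Ridge Regression: a leave-one-out proof in one dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral theories of Kernel Ridge Regression estimate the error made with $P$ examples by the weight of the target beyond the first $P$ eigenfunctions of the kernel. Tomasini, Sclocchi and Wyart found a model in which this estimate has the wrong exponent: the Laplace kernel on the line, with data density proportional to $|x|^\chi e^{-x^2}$ and target $\operatorname{sign}(x)|x|^{-\xi}$. Their main theorem states that the ridgeless test error is of order $P^{-1+2\xi/(\chi+1)}$. We give a short, elementary proof, valid for every kernel width and sample size, in expectation and in probability. (i) The upper bound follows by summing leave-one-out errors, which are controlled by telescoping sums. (ii) The lower bound follows from $\sinh 2t\ge 2\sinh t$. A separate argument recovers the decay of the spectral coefficients without special functions, and with it the failure of the prediction for every $\chi>0$.

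## 1 Introduction and Motivations

Kernel Ridge Regression (KRR) estimates a function $f^*$ from its values at $P$ points $x_1,\dots,x_P$, drawn independently from a density $p$. For a kernel $K$ and a ridge $\lambda>0$, it returns

$$f_P(x)=\sum_{i=1}^P\alpha_iK(x,x_i),\qquad \alpha=(\mathbf K+\lambda\mathbb 1)^{-1}\big(f^*(x_i)\big)_{i\le P},\tag{1}$$

where $\mathbf K_{ij}=K(x_i,x_j)$. Its accuracy is measured by the test error

$$\varepsilon_t=\int p(x)\,\big(f_P(x)-f^*(x)\big)^2\,dx .\tag{2}$$

The decay of $\varepsilon_t$ with $P$ has been predicted under several simplifying hypotheses. In [SGW20] the target is Gaussian and the data lie on a lattice. In [BCP20], which uses replicas, and in [JSS+20], which uses random matrices, the sampled eigenfunctions of the kernel are treated as Gaussian variables.

**Spectral bias:** Let $\phi_\rho$ be the orthonormal eigenfunctions of the kernel in $L^2(p)$, ordered by decreasing eigenvalue, and let $c_\rho$ be the coefficients of the target:

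$$\int K(x,y)\phi_\rho(y)p(y)\,dy=\lambda_\rho\phi_\rho(x),\qquad c_\rho=\int p\,f^*\phi_\rho .\tag{3}$$

Without ridge or noise, and for targets that are not too smooth, the prediction of [SGW20, BCP20] is that $\varepsilon_t$ has the order of

$$\varepsilon_B=\sum_{\rho\ge P}c_\rho^2 .\tag{4}$$

Tomasini, Sclocchi and Wyart [TSW22] evaluated both quantities in a one-dimensional model and found that they disagree. Their proof for $\varepsilon_t$, the only one we know of, has five lemmas. It locates the extreme sample points, expands the error in each gap between samples, and inserts typical values for the positions and lengths of the gaps. It then adds up four kinds of gap when $\xi=0$ and three when $\xi>0$. Their evaluation of $\varepsilon_B$ matches Airy and WKB approximations over five regions.

### 1.1 This Paper

The exponents below are those of [TSW22]. Our contribution is the proofs.

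- In Section 3 we state the test error theorem [TSW22, Theorem 3.1]. Its whole proof is in Appendix A.1. The proof needs no expansion of the error and no asymptotics for spacings or extreme points, and it treats $\xi=0$ and $\xi>0$ together. No random quantity is replaced by a typical value.
- In Section 3.1 we complete the comparison with (4) by reproving the decay of the coefficients [TSW22, Theorem 3.4]. This part, proved in Appendix B, is not used for the test error.

Several ingredients are borrowed. The dependence of the interpolant on only two neighbours is used in [TSW22], and this local structure appears earlier in [BHM18, KN19]. The formulas for the two weights and their sum are given in [San22] for a closely related kernel. Averaging over the choice of the test point is a classical device [HLW94], and bounding the resulting sum for each fixed sample is familiar from nearest-neighbour theory [KP95, BD15]. Appendix B uses standard min–max estimates (see [Sol13]), the Liouville–Green substitution [Olv74] and Sonin's monotonicity argument [Sze75]. We prove what we need from each of these works.

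## 2 Our model

As in [TSW22], we take

$$K(x,y)=e^{-|x-y|/\sigma},\qquad p(x)=\frac{|x|^\chi e^{-x^2}}{\Gamma\!\left(\frac{1+\chi}2\right)},\qquad f^*(x)=\operatorname{sign}(x)|x|^{-\xi},\tag{5}$$

with $\sigma>0$, $\chi\ge0$ and $0\le\xi<\frac{\chi+1}{2}$. The upper bound on $\xi$ says that $f^*\in L^2(p)$. The condition $\xi\ge0$ is implicit in [TSW22], whose proof covers $\xi=0$ and $\xi>0$. The theorem is false without it (Appendix A.2).

Almost surely the sample points are distinct and nonzero. The matrix $\mathbf K$ is then invertible, since $e^{-|x|/\sigma}$ has a positive Fourier transform. From now on $f_P$ denotes the limit $\lambda\to0^+$ of (1), which interpolates the data.

Positive constants $c,C$ depend only on $\sigma,\chi,\xi$ and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$. This is the scaling relation denoted by $\sim$ in [TSW22].

## 3 Test Error analysis

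**Theorem 3.1 (Test error).** *In the model (5), let $\beta=1-\frac{2\xi}{\chi+1}$. For all $P\ge1$,*

$$\mathbb E\,\varepsilon_t\asymp P^{-\beta}.\tag{6}$$

*Moreover, for each $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$c\,\eta^{\beta}P^{-\beta}\le\varepsilon_t\le C\eta^{-1}P^{-\beta}.\tag{7}$$

We describe the mechanism here and give the proof in Appendix A.1.

Sort the test point together with the training points. Each of these $P+1$ points is equally likely to be the test point. The error there is essentially bounded by the differences between its label and the two adjacent labels. Since $f^*$ is monotone on each half-line, these differences telescope, however the points are spaced. Thus $\mathbb E\,\varepsilon_t$ is at most of order $\mathbb E M^2/P$, where $M$ is the largest absolute label, and $\mathbb EM^2\le CP^{2\xi/(\chi+1)}$. One further term arises because the kernel does not reproduce constants, and it is no larger.

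For the lower bound, consider a symmetric interval around the origin that contains no data. There the odd part of $f_P$ is a multiple of $\sinh(x/\sigma)$. Its modulus at least doubles when $x$ doubles, whereas $|f^*|$ does not increase, so the two functions cannot be close.

### 3.1 Eigendecomposition of the kernel

To compare (6) with (4), we need the coefficients $c_\rho$. The operator in (3) is compact and positive definite. As observed in [TSW22], following [BGG+20], the identity $(\sigma^{-2}-\partial_x^2)K(x,y)=\frac2\sigma\delta(x-y)$ turns (3) into

$$\phi_\rho''=\Big(\frac1{\sigma^{2}}-\frac{2p}{\sigma\lambda_\rho}\Big)\phi_\rho .\tag{8}$$

Dominated convergence in (3) and in its derivative shows that $\phi_\rho$ and $\phi'_\rho$ vanish at infinity. Two eigenfunctions with the same eigenvalue therefore have zero Wronskian. So the eigenvalues are simple, and by symmetry each $\phi_\rho$ is even or odd. The even ones have $c_\rho=0$.

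**Proposition 3.2 (Eigenvalues).** *We have $\lambda_\rho\asymp\rho^{-2}$. The rank $\rho_k$ of the $k$-th odd eigenfunction satisfies $\rho_k\asymp k$.*

**Theorem 3.3 (Coefficients).** *For all sufficiently large $\rho$ with $\phi_\rho$ odd,*

$$|c_\rho|\asymp\lambda_\rho^{\frac{3\chi/4+1-\xi}{\chi+2}},\qquad\text{and hence}\qquad c_\rho^2\asymp\rho^{-\frac{3\chi+4-4\xi}{\chi+2}}.\tag{9}$$

Both statements are proved in Appendix B. Summing (9) over the ranks $\rho_k\ge P$ gives

$$\varepsilon_B\asymp P^{-\frac{2\chi+2}{\chi+2}\,\beta}.\tag{10}$$

By Theorem 3.1, the spectral bias exponent is correct for $\chi=0$ and too large for every $\chi>0$.

## 4 Conclusion

The ridgeless learning curve of [TSW22] can be obtained without working out the error in each gap. Monotonicity of the target controls the sum over all gaps at once, and the gap containing the origin gives a matching lower bound. The argument relies on the ordering of the line and on exact interpolation. We do not address the finite-ridge crossover or the higher-dimensional predictions, for which [TSW22] give scaling arguments.

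## Appendix A. Ridgeless test error: proofs

In both appendices we write $f=f^*$. We also set $T(x)=\int_x^\infty p$.

### A.1 Proof of Theorem 3.1

Given a point $x$ outside the training set, let $a<x<b$ be the nearest training points on either side. A missing neighbour is placed at $\pm\infty$, with the convention $f(\pm\infty)=0$.

**Lemma A.1 (Two neighbours).** *Let $\delta=1-e^{-\min(x-a,\,b-x)/\sigma}$. Then*

$$\tfrac12\big(f_P(x)-f(x)\big)^2\le\big(f(a)-f(x)\big)^2+\big(f(b)-f(x)\big)^2+\delta^2f(x)^2.\tag{11}$$

*Proof.* Put $s=(x-a)/\sigma$ and $t=(b-x)/\sigma$. By (1), $f_P$ is a combination of $e^{\pm x/\sigma}$ between $a$ and $b$. Since it interpolates,

$$f_P(x)=w_af(a)+w_bf(b),\qquad w_a=\frac{\sinh t}{\sinh(s+t)},\quad w_b=\frac{\sinh s}{\sinh(s+t)}.$$

On an unbounded interval only the decaying exponential occurs in (1), and the formula holds with the limiting weights $(e^{-s},0)$ or $(0,e^{-t})$. The weights are nonnegative, and $\cosh(u+v)\le e^v\cosh u$ for $u,v\geq 0$ gives

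$$w_a+w_b=\frac{\cosh\frac{s-t}2}{\cosh\frac{s+t}2}\in[\,1-\delta,\,1\,].$$

Now apply Cauchy–Schwarz, with $w_a^2+w_b^2+1\le2$, to

$$f_P(x)-f(x)=w_a\big(f(a)-f(x)\big)+w_b\big(f(b)-f(x)\big)-(1-w_a-w_b)f(x).\qquad\square$$

**Upper bound.** Draw the test point $x$ from $p$, independently of the training set, and put $n=P+1$. Fix $L\ge1$ such that $(\log p)'(y)=\chi/y-2y\le-1/\sigma$ for $y\ge L$. We average (11), treating its last term separately when $|x|>L$.

*Step 1: telescoping.* Sort the $n$ points as $z_1<\dots<z_n$. Let $y_i=f(z_i)$, $y_0=y_{n+1}=0$ and $M=\max_i|y_i|$. Given the sorted points, $x$ equals each $z_i$ with probability $1/n$. Write $\delta_i$ for the value of $\delta$ when $x=z_i$.

The sequence $y_0,\dots,y_{n+1}$ starts and ends at $0$. It is nonincreasing except for one upward jump, of size at most $2M$. Hence

$$\sum_{i=0}^n(y_{i+1}-y_i)^2\le\Big(\sum_{i=0}^n|y_{i+1}-y_i|\Big)^2\le16M^2.$$

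Among the points in $[-L,L]$, use $\delta_i^2\le1$ for the last one and $\delta_i^2\le\delta_i\le(z_{i+1}-z_i)/\sigma$ for the others. This gives $\sum_{|z_i|\le L}\delta_i^2\le1+2L/\sigma$. Since $|f|\le1$ outside $[-L,L]$, averaging (11) yields

$$\tfrac12\,\mathbb E\,\varepsilon_t\le\Big(33+\frac{2L}\sigma\Big)\frac{\mathbb EM^2}{n}+\mathbb E\big[\delta^2\mathbf 1_{|x|>L}\big].\tag{12}$$

*Step 2: the largest label.* Let $r=n^{-1/(\chi+1)}$. Since $M^2\le r^{-2\xi}+\sum_if(z_i)^2\mathbf 1_{|z_i|<r}$,

$$\frac{\mathbb EM^2}n\le\frac{r^{-2\xi}}n+C\int_0^r y^{\chi-2\xi}\,dy\le Cn^{-\beta}.\tag{13}$$

*Step 3: the tails.* Let $x>L$. Integrating $p(y+h)\le e^{-h/\sigma}p(y)$ over $y\ge x$, with $h=b-x$, gives $T(b)\le e^{-(b-x)/\sigma}T(x)$. Thus $\delta\le1-T(b)/T(x)$, which also holds for $b=\infty$.

Consequently, if $\delta>s$, the interval of probability $sT(x)$ immediately to the right of $x$ contains no training point. Since $T(x)$ is uniform on $(0,1)$ when $x$ is drawn from $p$,

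$$\Pr(\delta>s,\ x>L)\le\int_0^1(1-su)^P\,du\le\frac1{ns}\qquad(0<s<1).$$

Multiplying by $2s$ and integrating gives $\mathbb E[\delta^2\mathbf 1_{x>L}]\le2/n$. The left tail is symmetric. As $\beta\le1$, (12) and (13) give $\mathbb E\,\varepsilon_t\le CP^{-\beta}$.

**Lower bound.** Let $R=\min(1,|x_1|,\dots,|x_P|)$. On $(-R,R)$, $f_P$ is a combination of $e^{\pm x/\sigma}$, so its odd part $g$ is a multiple of $\sinh(x/\sigma)$ there. The odd part of the error is $h=g-f$. Since $p$ is even, $\int ph^2\le\varepsilon_t$.

For $0<x<R/2$ we have $2|g(x)|\le|g(2x)|$ and $0<f(2x)\le f(x)$, so

$$2f(x)-2|h(x)|\le2|g(x)|\le|g(2x)|\le f(x)+|h(2x)|.$$

That is, $f(x)\le2|h(x)|+|h(2x)|$. The triangle inequality in $L^2((0,R/2),x^\chi dx)$ and the bound $p(x)\ge cx^\chi$ on $(0,1)$ give

$$\int_0^{R/2}x^{\chi-2\xi}\,dx\le9\int_0^Rh(x)^2x^\chi\,dx\le C\varepsilon_t .$$

Thus $\varepsilon_t\ge cR^{(\chi+1)\beta}$ for every sample. A union bound gives $\Pr(R^{\chi+1}<u)\le CPu$ for $0<u\le1$. Hence $\varepsilon_t\ge c(\eta/P)^\beta$ with probability at least $1-\eta/2$.

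Taking $\eta=1/2$ gives the lower bound in (6). By Markov's inequality, $\varepsilon_t\le C\eta^{-1}P^{-\beta}$ with probability at least $1-\eta/2$, which completes (7). $\blacksquare$

### A.2 The condition $\xi\ge0$ is necessary

Suppose $\xi<0$, and let $z$ be the largest training point. Since $T(x)=e^{-(1+o(1))x^2}$, we have $z^2/\log P\to1$ in probability. For $x>z$ the predictor is $f(z)e^{-(x-z)/\sigma}$, while $f$ increases on $(0,\infty)$. If $z\ge1$, it follows that $f-f_P\ge1-e^{-1/\sigma}$ on $[z+1,\infty)$. Hence $\varepsilon_t\ge cT(z+1)=P^{-1+o(1)}$ in probability. This rules out (6) and (7), because now $\beta>1$.

## Appendix B. Eigendecomposition: proofs

### B.1 Proof of Proposition 3.2

The identity preceding (8) shows that $K$ is the reproducing kernel of $H^1(\mathbb R)$ with norm $\|u\|_K^2=\frac1{2\sigma}\int(u^2+\sigma^2u'^2)$. The operator in (3) is $JJ^*$, where $J:H^1\to L^2(p)$ is the inclusion. Its eigenvalues are therefore the min–max values of $Q(u)=\int pu^2/\|u\|_K^2$. The same holds within the odd functions.

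Take $k$ tent functions of width $1/k$ side by side in $[1,2]$, and extend them to odd functions. On their span $Q\ge ck^{-2}$. Hence $\lambda_k\ge\lambda_{\rho_k}\ge ck^{-2}$.

For the reverse bound, note that $p\le Ce^{-2|j|}$ on $[j,j+1]$ for $j\in\mathbb Z$. Put $k_j=\lfloor ke^{-|j|}\rfloor$.

- If $k_j\ge1$, cut $[j,j+1]$ into $k_j$ equal pieces and require $u$ to vanish at the left end of each. Cauchy–Schwarz gives $\int_j^{j+1}u^2\le k_j^{-2}\int_j^{j+1}u'^2$.
- If $k_j=0$, then $p\le Ck^{-2}$ on $[j,j+1]$.

In both cases $\int_j^{j+1}pu^2\le Ck^{-2}\int_j^{j+1}(u^2+u'^2)$. We have imposed $\sum_jk_j<3k$ linear conditions, so $\lambda_{3k}\le Ck^{-2}$.

Thus $\lambda_\rho\asymp\rho^{-2}$. Finally $\rho_k\ge k$, and $ck^{-2}\le\lambda_{\rho_k}\le C\rho_k^{-2}$ gives $\rho_k\le Ck$. $\square$

### B.2 Proof of Theorem 3.3

Fix an odd eigenfunction $\phi_\rho$ and work on $x\ge0$. Define $q$ and $\ell\asymp\lambda_\rho^{1/(\chi+2)}$ by

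$$q(x)=\frac{2p(x)}{\sigma\lambda_\rho}=\ell^{-\chi-2}x^\chi e^{-x^2}.$$

Let $\psi$ be the multiple of $\phi_\rho$ with $\psi'(0)=1/\ell$. Then $\psi''=(\sigma^{-2}-q)\psi$, and

$$c_\rho^2=\sigma\lambda_\rho\,\frac{I^2}{N},\qquad I=\int_0^\infty qf\psi,\qquad N=\int_0^\infty q\psi^2.\tag{14}$$

The function $U_\ell(y)=\psi(\ell y)$ solves $U_\ell''=(\ell^2\sigma^{-2}-y^\chi e^{-\ell^2y^2})U_\ell$. As $\ell\to0$, continuous dependence on the coefficients shows that it converges in $C^1$ on bounded intervals to the solution of

$$U''=-y^\chi U,\qquad U(0)=0,\quad U'(0)=1.$$

Let $B\asymp\sqrt{\log(1/\ell)}$ be the largest solution of $q(B)=B^6$. For small $\ell$ we have $q\ge B^6$ on $[1,B]$, by log-concavity, and $q'\le-q$ on $[B,\infty)$.

**Lemma B.1 (Amplitude).** *For small $\ell$:*

1. *$|\psi|\le C$ on $[0,1]$, and $|\psi|\le C\ell^{-1/2}$ on $[1,B]$;*
2. *$\psi'(B)^2+\int_B^\infty q\psi^2\le CB^3/\ell$;*
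3. *$N\asymp\ell^{-2-\chi/2}$.*

*Proof.* Put $w=q^{-1/4}$, $v=\psi/w$ and $z=w\psi'-w'\psi$. Differentiating gives

$$v'=\sqrt q\,z,\qquad z'=(\kappa-\sqrt q)\,v,\qquad\kappa=\frac{\sigma^{-2}-w''/w}{\sqrt q}.$$

Since $w'/w=x/2-\chi/(4x)$, we have $|\kappa|\le C(x^{-2}+x^2)/\sqrt q$. Therefore

$$\int_\ell^B|\kappa|\le C\ell^{1+\chi/2}\int_\ell^1x^{-2-\chi/2}\,dx+CB^{-3}\int_1^Bx^2\,dx\le C.$$

The energy $E=v^2+z^2$ satisfies $|E'|=|2\kappa vz|\le|\kappa|E$. Also

$$\ell E(\ell)\to U(1)^2+\big(U'(1)+\tfrac\chi4U(1)\big)^2>0.$$

Hence $E\asymp1/\ell$ throughout $[\ell,B]$.

In particular $|\psi|\le C\ell^{-1/2}q^{-1/4}$ there. This gives part 1, since $q\ge\ell^{-2}/e$ on $[\ell,1]$, $q\geq 1$ on $[1,B]$, and $U_\ell\to U$ covers $[0,\ell]$.

From $\psi'=z/w+w'v$ we get $\psi'(B)^2+q(B)\psi(B)^2\le CB^3/\ell$. The function $H=\psi'^2+(q-\sigma^{-2})\psi^2$ vanishes at infinity, and $H'=q'\psi^2\le-q\psi^2$ beyond $B$. So $\int_B^\infty q\psi^2\le H(B)$, which gives part 2.

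Finally, integrating $(vz)'=\sqrt q\,E-2q\psi^2+\kappa v^2$ yields

$$2\int_\ell^Bq\psi^2=\int_\ell^B\sqrt q\,E+O(1/\ell)\asymp\ell^{-2-\chi/2}.$$

By parts 1 and 2, the intervals $[0,\ell]$ and $[B,\infty)$ add only $O(B^3/\ell)$ to $N$. $\square$

**Lemma B.2 (Overlap).** *As $\ell\to0$, $\ell^{1+\xi}I$ tends to a finite positive limit.*

*Proof.* Using $q\psi=\sigma^{-2}\psi-\psi''$ and integrating by parts twice,

$$I=\int_0^\ell qf\psi+\big[f'\psi-f\psi'\big]_\ell^B+\int_\ell^B(\sigma^{-2}f-f'')\psi+\int_B^\infty qf\psi .$$

By Lemma B.1, the boundary term at $B$ and the integrals over $x\ge1$ are $O(B^{9/2}\ell^{-1/2})$. For the last integral, this uses Cauchy–Schwarz and $\int_B^\infty q\le q(B)$. Also $\int_\ell^1f\psi=O(\ell^{-\xi})$. All these terms are $o(\ell^{-1-\xi})$.

In the remaining terms put $x=\ell y$. Since $|U_\ell|\le C$ on $[0,1/\ell]$ and $\chi-\xi>-1$, dominated convergence gives

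$$\ell^{1+\xi}I\to I_0=\int_0^1y^{\chi-\xi}U\,dy+U'(1)+\xi U(1)-\xi(\xi+1)\int_1^\infty y^{-\xi-2}U\,dy .$$

In the first integral write $y^\chi U=(y-U)''$ and integrate by parts twice. There are no boundary terms at $0$, because $y-U=O(y^{\chi+3})$ and $1-U'=O(y^{\chi+2})$. We obtain $I_0=1$ if $\xi=0$, and

$$I_0=\xi(\xi+1)\int_0^\infty y^{-\xi-2}\big(y-U(y)\big)\,dy\qquad\text{if }\xi>0.$$

It remains to check that $U(y)<y$ for all $y>0$. Up to the first zero $y_0$ of $U'$, the function $U$ is positive and strictly concave, so the inequality holds. Sonin's function $U^2+y^{-\chi}U'^2$ has derivative $-\chi y^{-\chi-1}U'^2\le0$. Hence $|U(y)|\le U(y_0)<y_0$ for $y\ge y_0$. $\square$

Inserting the two lemmas into (14) gives

$$c_\rho^2\asymp\ell^{\chi+2}\,\ell^{-2-2\xi}\,\ell^{2+\chi/2}=\ell^{\,3\chi/2+2-2\xi}.$$

Since $\ell^{\chi+2}\asymp\lambda_\rho\asymp\rho^{-2}$, this proves (9). $\blacksquare$
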